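\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,url}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\zb}{\bar z}
\DeclareMathOperator{\supp}{supp}

\title{Must a Private Mempool Keep Secrets?\\
Exact Deniability Thresholds for Sandwich Attacks under Free Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
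\maketitle

\begin{abstract}
A private mempool is usually judged by how much an attacker learns about a
pending swap. We show that once anyone may submit a transaction for a fee $c$,
worst-case protection depends on whether an arbitrageur could have produced the
same leak. A front-run misprices the pool, and a concealed transaction that only
looks like a victim can trade against it. We solve the resulting free-entry game
for a constant-product pool with reserve $X$, no swap fee, and a known external
price. Senders are anonymous, and a costless attacker fixes its front-run before
the transaction is opened. Under every leak, an order's worst expected slippage
over priors and equilibria is at least an explicit floor, which never exceeds
$2\sqrt{c/X}$. Perfect hiding attains the floor. So does a mempool that publishes
every honest order in full but does not vouch for what it publishes. Whenever
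arbitrage orders can imitate all other sellers, we compute the worst case
exactly, determine when it equals the floor and when it equals the order's whole
tolerance, and show that a $\chi^2$-divergence governs it for small $c$. A similar
upper bound, plus swap fees, holds for multi-hop orders against a builder who
reorders and censors but is unsure whether the user is present. Anonymity is
essential. If accounts are linkable, free entry lowers the attacker's profit
from a non-strategic account by at most a constant, under every leak and however
many orders the account places.
\end{abstract}

\begin{quote}
\itshape
``Whoso diggeth a pit shall fall therein: and he that rolleth a stone, it will
return upon him.''
\par\hfill -- Proverbs 26:27 (King James Version)
\end{quote}

\section{Introduction}

A concealed transaction emits a signal, and an attacker decides how far to move
the price in front of it. Which signals leave the sender protected in
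equilibrium, whatever the attacker knows about honest traders? We study this
question for a constant-product automated market maker (AMM), allowing the
population of senders to respond to the attack.

Lin, Li, and Lai \cite{LLL} determine when a leaked direction and size interval
support a sandwich with guaranteed profit. They also observe that sandwiches
that pay in expectation can survive complete hiding of the size. The difficulty
is general, since encryption cannot conceal what the attacker already expects.
If nearly everyone is buying, the attacker can front-run a ciphertext
\cite{GBH}. With a fixed population of senders, therefore, no mempool protects
an order under every prior.

The population is not fixed, however. A front-run of size $a$ on a pool with
reserve $X$ offers an arbitrage worth $a^2/(X+a)$ to the next transaction. If
that exceeds the fee $c$ for submitting a transaction, an outsider will want to
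submit a \emph{counter-order}, which looks like a buy and in fact sells the pool
back to the external price. What limits the attacker is then the cost of
imitating a victim.

Our game has three steps. Honest users submit swaps drawn from a prior, and
outsiders add transactions until no further one pays. The attacker sees a
transaction's signal and moves the pool. The transaction is then opened and
executed, and the attacker moves the pool back. Senders are anonymous, the
external price is known, the pool charges no swap fee, and the attacker has no
execution cost.

Formally, fix a buy with slippage tolerance $\tau$ whose signal has law $P$. Let
$\cQ$ be the set of signal laws that counter-orders can produce, mixtures
included. The buy is \emph{deniable} if $P\in\cQ$. Let $\Lambda$ be its largest
expected slippage over all priors and equilibria. A mempool is \emph{regular} if
counter-orders can imitate every transaction that gains from an inflated price.
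Our first result computes $\Lambda$.

\begin{maintheorem}[Floor, thresholds, and exact value]
There is an explicit $\Lambda_*\le\min\{\tau,2\sqrt{c/X}\}$, independent of the
mempool, such that the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Every mempool has $\Lambda\ge\Lambda_*$, with equality if the buy is
deniable. If the mempool is regular and $\Lambda_*<\tau$, equality holds only if
the buy is deniable.
\item For a regular mempool, $\Lambda$ is the value of an explicit convex program.
It equals $\tau$ if and only if no counter-order can emit one of the buy's signals
with probability above $c(X+a_{\max})/a_{\max}^2$, where $a_{\max}$ is the
largest front-run that the buy tolerates.
\item For a regular mempool, as $c\downarrow0$ with everything else fixed,
\[
\Lambda=\tau\delta+\nu\chi\sqrt{c/X}+O(c),
\qquad
\chi^2=\min_{Q\in\cQ}\sum_s\frac{P(s)^2}{Q(s)}.
\]
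The sum runs over the signals that counter-orders can emit, $\delta$ is the
$P$-probability of the other signals, and $\nu\in(1,2)$ is explicit.
\end{enumerate}
\end{maintheorem}

Theorem~A summarizes Theorems~\ref{thm:value}--\ref{thm:small}. Deniability places no
limit on what is learned about honest users. A mempool may publish each order's
direction, size, and tolerance, and honest users may always report them
truthfully. If the report is unverified, the worst case is exactly that of
perfect hiding (Corollary~\ref{cor:plain}).

Our second result carries the guarantee to whole blocks.

\begin{maintheorem}[Blocks, fees, and routes]
Consider a deniable order routed through distinct constant-product pools with
reserves $X_j$ and withheld swap fees $\rho_j$. The builder may reorder, censor,
insert programs, and read every other transaction, but sees this one only
through its signal. Suppose that the user acts independently of everything else
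and is silent with probability $\eta>0$. If no outsider profits from adding a
counter-order, the order's expected slippage, counted as zero when it is censored,
is at most
\[
\sum_j\rho_j+2\sqrt{\frac{c}{\eta}\sum_j\frac1{X_j}}\,.
\]
\end{maintheorem}

Theorem~B is a special case of Theorem~\ref{thm:block}, which also covers
correlated users and imperfect imitation. Our third result shows that the
protection depends on anonymity.

\begin{maintheorem}[Linkability]
Return to one fee-free pool, and let the attacker see each account's past
transactions. Suppose that each honest account places $n$ market orders, drawn
from any law on a fixed finite set, without reacting to the attacker. For every
mempool and every equilibrium, the attacker's expected profit per honest account
is at least its optimal profit without entrants, minus a constant independent
of $n$.
\end{maintheorem}

Theorem~C is Theorem~\ref{thm:link}. For an account that repeats one buy under
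perfect hiding, Theorem~\ref{thm:speed} gives the worst equilibrium exactly. There
the front-run is at least the account's entire past volume, until it exhausts the
tolerance.

All of our positive results require that the front-run cannot depend on the
transaction's content except through the signal. They do not apply to an attacker
who can simulate the transaction or revoke the front-run after seeing it. The
upper bounds make no use of the attacker's objective, so they survive execution
costs. The matching lower bounds are proved only for a costless attacker and a
fee-free pool. Finally, Theorem~A compares worst cases, and for a particular prior
hiding can do better than unverified disclosure.

\section{Related Work}

The closest work is that of Lin, Li, and Lai \cite{LLL}, from which we take the
pool, the slippage guard, and the treatment of a mempool as a leakage map. Their
leak is a true statement about a victim drawn from a fixed prior, and they ask for
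extensions to several victims and to endogenous leakage. Sandwiches of fully
visible orders are analyzed in \cite{Zhou,HW}, and Gogol et al.\ \cite{Gogol}
study attacks whose placement is uncertain. Garimidi, Bonneau, and Heimbach
\cite{GBH} discuss speculative attacks on encrypted mempools, and Rondelet and
Kilbourn \cite{RK} discuss their economics, including credible disclosure by
users. We know of no earlier equilibrium bound for concealed transactions that
improves on the victim's own tolerance under every prior.

A second line supplies the ingredients of our mechanism. Baiting sandwich bots is
known in practice, for example from Worsley's Salmonella token \cite{Worsley}.
Heimbach et al.\ \cite{NoPlace} describe the decoys in the MEV Blocker feed and
show how a second feed can identify the genuine orders. They also document
attacks on predictable users whose pending transactions are not visible. Marsh
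\cite{Marsh} includes precommitted corrective programs, arriving at exogenous
rates, in a model of funding manipulation under encryption. Wang et al.\
\cite{Wang} study free entry of speculative arbitrage transactions as a source of
spam. GhostPool \cite{Ghost} proposes hiding the sender at mempool admission, and
Theorem~C gives an economic reason to do so.

The methods come from economics and statistics. Tetenov \cite{Tetenov} and Bates
et al.\ \cite{Bates} design tests under which a bad applicant cannot recover its
entry cost. Bates et al.\ identify this constraint with the defining inequality of
an e-value, and our constraint on the front-run has the same form. That stakes
grow with a record of good behavior goes back to Sobel \cite{Sobel}, and Friedman
and Resnick \cite{FR} show how newcomers pay dues when pseudonyms are cheap. The
proof of Theorem~C lets the attacker use these ideas against its victims. We
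borrow the word deniability from Canetti et al.\ \cite{CDNO}, although our notion
asks only that a different transaction could have produced the signal.

\section{Preliminaries and Model}

\subsection{Constant-Product AMM and Exposure}

All parties are risk neutral and can trade on an external market at the pool's
initial price. We choose units so that this price is $1$ and the initial reserves
of the tokens $X$ and $Y$ are $(X,X)$. In \emph{state} $z>0$ the reserves are
$(Xz,X/z)$. A front-run that spends $a$ units of token $X$ leads to $z=1+a/X$, and
states below $1$ are front-runs in the other direction. The \emph{exposure}
\[
G(z)=Xz+\frac Xz-2X=\frac{X(z-1)^2}{z}
\]
is the profit from returning the pool to state $1$. The function $G$ is convex
and increases on $[1,\infty)$, where we write $G^{-1}$ for its inverse. We put
$G_+(z)=G(\max\{z,1\})$.

A \emph{transaction} is a rule $T$ that moves the pool from the state $z$ in which
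it runs to a state $T(z)$. At external prices its sender gains
\begin{equation}\label{eq:gain}
g(z)=G(z)-G(T(z))\le G(z).
\end{equation}
The attacker moves the pool from $1$ to $z$, lets the transaction run, and moves
the pool back to $1$. Its profit is $-G(z)+G(T(z))=-g(z)$.

A \emph{market buy} has a size $q>0$ and a tolerance $\tau\in(0,1)$. With
$\kappa=q/X$, its output in state $z$ and its relative shortfall are
\[
h(z)=\frac{q}{z(z+\kappa)},
\qquad
d(z)=1-\frac{h(z)}{h(1)}=1-\frac{1+\kappa}{z(z+\kappa)}.
\]
Let $\zb>1$ solve $d(\zb)=\tau$, so that $a_{\max}=X(\zb-1)$. The order executes,
with $T(z)=z+\kappa$, if $z\le\zb$, and is cancelled otherwise. Its
\emph{slippage} is $D(z)=\min\{d(z),\tau\}$, so a cancellation counts as the loss
of the whole tolerance. The attacker earns $q-h(z)$ on execution and $0$ on
cancellation. Hence
\begin{equation}\label{eq:profit}
-g(z)\le K+h(1)D(z),\quad\text{with equality for } z\le\zb,
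\end{equation}
where $K=q^2/(X+q)$ is the post-trade arbitrage available without a front-run. A
\emph{market sell} is the mirror image under $z\mapsto1/z$. We state results for
buys, and sells are symmetric.

The \emph{counter-order} is $T(z)=\min\{z,1\}$, a sell with a price limit at the
external price. Its gain is $G_+(z)$.

The attacker chooses $z$ from a compact interval $\cZ\subset(0,\infty)$ containing
$[1-\tau,1/(1-\tau)]$ for every tolerance in use. We assume that every gain
function is bounded and lower semicontinuous on $\cZ$. This holds for market
orders and for the counter-order.

\subsection{Leakage Signals}

\begin{definition}[Mempool]
A \emph{mempool} consists of a finite set $\Sigma$ of signals and a finite set
$\Theta$ of \emph{submissions}. Each $\theta\in\Theta$ has a transaction, with gain
$g_\theta$, and a signal law $L_\theta$ on $\Sigma$.
\end{definition}

A transaction that appears in several submissions lets its sender influence the
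signal. Let $\cQ$ be the convex hull, possibly empty, of the signal laws of the
submissions whose transaction is the counter-order.

\begin{definition}[Deniability and regularity]
A market buy $\theta$ is \emph{deniable} if $L_\theta\in\cQ$. The mempool is
\emph{regular} if $L_\theta\in\cQ$ for every $\theta$ that has $g_\theta(z)>0$ at
some $z\ge1$.
\end{definition}

Regularity says nothing about buys. It holds, for example, when the transactions
are market orders and the counter-order, and the signal is any noisy or exact
function of the direction.

For a buy with signal law $P$, let $\Sigma_0$ be the union of the supports of the
laws in $\cQ$, and put
\begin{equation}\label{eq:chi}
\delta=1-P(\Sigma_0),
\qquad
\chi^2=\min_{Q\in\cQ}\sum_{s\in\Sigma_0}\frac{P(s)^2}{Q(s)}.
\end{equation}
Here $0/0=0$, and $\chi=0$ if $\cQ$ is empty. The minimum is finite because some
law in $\cQ$ has support $\Sigma_0$. A deniable buy has $\delta=0$ and $\chi=1$.

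\subsection{Free-Entry Game}

Honest users have total mass $1$ and are distributed according to a \emph{prior}
$\mu$ on the market orders in $\Theta$. Outsiders add a mass $b_\theta\ge0$ of
each submission $\theta$, at a fee of $c>0$ per transaction. The fee does not go
to the attacker. Each transaction is processed in its own round, starting from
state $1$. One attacker stands for whoever holds the right to surround it, such as
the winner of the auction in \cite{LLL}.

A \emph{policy} $\sigma$ assigns to each signal $s$ a probability measure
$\sigma_s$ on $\cZ$. The expected gain of a submission and the attacker's expected
profit from honest users are
\[
U_\theta(\sigma)=\sum_sL_\theta(s)\int g_\theta\,\mathrm d\sigma_s,
\qquad
H(\sigma)=-\sum_\theta\mu_\theta U_\theta(\sigma).
\]

\begin{definition}[Equilibrium]\label{def:eq}
A policy is \emph{bait-proof} if $U_\theta(\sigma)\le c$ for every $\theta$. A pair
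$(\sigma,b)$ is an \emph{equilibrium} if $\sigma$ maximizes the attacker's total
profit $H-\sum_\theta b_\theta U_\theta$ over all policies, $\sigma$ is bait-proof,
and $U_\theta(\sigma)=c$ whenever $b_\theta>0$.
\end{definition}

Thus the attacker best-responds to its posterior at every signal that occurs, no
further entry pays, and those who enter break even. The \emph{worst-case
slippage} $\Lambda$ of a market buy with signal law $P$ is the supremum of
$\sum_sP(s)\int D\,\mathrm d\sigma_s$ over all priors and equilibria.

\subsection{Blocks and Routes}\label{sec:blocks}

A \emph{route} consists of $k$ distinct pools, each feeding its output to the
next. Every token has external price $1$. Pool $j$ holds $(X_jz_j,X_j/z_j)$ of its
input and output tokens, and withholds from the reserves a fraction
$\rho_j\in[0,1)$ of every input. The slippage of a routed order is its relative
shortfall from the output at $z_1=\dots=z_k=1$, capped at $\tau$ as before. It is
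$0$ if the order is left out of the block. A counter-order for the route makes, in
each pool, the most profitable swap against the route's direction, if any is
profitable. The quantities $P$, $\cQ$, $\delta$, and $\chi$ are defined as above.

Fix a user. Let $A$ be the event, of positive probability, that the user submits
the routed order, and let $A_0$ be the event that the user submits nothing. Let
$\omega$ collect everything else: the initial state, the other senders'
transactions and signals, and the builder's coins and side information.
Submissions are simultaneous, and the signals of the user and of any added
outsider are drawn with fresh randomness. The user is
\emph{$(\eta,M)$-unpredictable} if, almost surely,
\[
\Pr[A_0\mid\omega]\ge\eta>0
\qquad\text{and}\qquad
\Pr[A\mid\omega]\le M\Pr[A].
\]
A user who acts independently of $\omega$ has $M=1$.

The builder is \emph{blind} if, when one transaction with signal $s$ is submitted
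alongside $\omega$, its inclusion and the state in which it runs are functions of
$(\omega,s)$ alone. In particular they do not otherwise depend on its content or
its sender. A blind builder may know all of $\omega$, and may censor, reorder, and
insert arbitrary programs.

\subsection{Linkable Accounts}

In the \emph{linkable game} there is again one fee-free pool, which starts every
round in state $1$. An account makes at most $n$ submissions, one per round. A
policy may depend on the current signal and on the account's earlier signals,
front-runs, and transactions, which become public once processed.

Honest accounts have mass $1$. Each submits $n$ market orders from $\Theta$, drawn
from an arbitrary joint law that does not depend on the attacker's actions. Now
$H(\sigma)$ denotes the expected total profit from an honest account. An outsider
opens a new account and follows a \emph{plan}, a rule that makes a first
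submission and then chooses from the history what to submit next or whether to
stop. Equilibrium is defined as in Definition~\ref{def:eq}, with plans in place of
submissions, finitely many plans in use, and a plan's expected total fees in place
of $c$.

\section{Main Results}

\begin{theorem}[Equilibrium policies]\label{thm:eq}
For every mempool and every prior, an equilibrium exists. A policy is part of an
equilibrium if and only if it maximizes $H$ among bait-proof policies.
\end{theorem}

In the next three theorems we fix a market buy in $\Theta$ with signal law $P$.
Define
\[
z_c=G^{-1}(c)=1+\frac{c+\sqrt{c^2+4cX}}{2X},
\qquad
\Lambda_*=\min\{\tau,d(z_c)\},
\qquad
\nu=\frac{2+\kappa}{1+\kappa},
\]
and
\begin{equation}\label{eq:program}
\Phi=\max\Bigl\{\sum_sP(s)\,d(z_s)\;:\;z_s\in[1,\zb],\quad
\sum_sQ(s)\,G(z_s)\le c\ \text{ for all }Q\in\cQ\Bigr\}.
\end{equation}

\begin{theorem}[Exact worst-case slippage]\label{thm:value}
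For every mempool, $\Lambda_*\le\Lambda\le\Phi$, and $\Lambda_*\le\nu\sqrt{c/X}$.
If the mempool is regular, then $\Lambda=\Phi$, and every equilibrium for the prior
concentrated on the buy attains this value.
\end{theorem}

\begin{theorem}[Deniability thresholds]\label{thm:threshold}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If the buy is deniable, then $\Lambda=\Lambda_*$.
\item If the mempool is regular, $\Lambda_*<\tau$, and the buy is not deniable,
then $\Lambda>\Lambda_*$.
\item If the mempool is regular, then $\Lambda=\tau$ if and only if
$Q(\supp P)\le c/G(\zb)$ for every $Q\in\cQ$.
\end{enumerate}
\end{theorem}

Here $G(\zb)=a_{\max}^2/(X+a_{\max})$, which is about $\tau^2X/4$ when $\tau$ and
$q/X$ are small.

\begin{theorem}[Square-root law]\label{thm:small}
For every mempool,
\[
\Lambda\le\tau\delta+\nu\chi\sqrt{c/X}.
\]
For a regular mempool, the two sides differ by $O(c)$ as $c\downarrow0$ with the
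pool, the mempool, and the buy fixed.
\end{theorem}

\begin{corollary}[Unverified disclosure matches perfect hiding]\label{cor:plain}
Every market buy has $\Lambda=\Lambda_*$ in each of the following mempools, and no
mempool has a smaller $\Lambda$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item There is a single signal, and the counter-order can be submitted.
\item The signal of every honest order is its full description, and the
counter-order can be submitted with any such description as its signal.
\end{enumerate}
In a regular mempool in which no counter-order can emit a signal of the buy,
$\Lambda=\tau$.
\end{corollary}

One certified bit, the direction, thus permits the full sandwich, while a complete
unverified description does not change the worst case.

\begin{theorem}[Blocks, fees, and routes]\label{thm:block}
In the setting of Section~\ref{sec:blocks}, let the builder be blind and the user
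$(\eta,M)$-unpredictable. Suppose that no outsider can gain more than $c$ in
expectation by adding one counter-order. Then the expected slippage of the routed
order, given $A$, is at most
\[
\tau\delta+\sum_{j=1}^k\rho_j
+2\chi\sqrt{\frac{cM}{\eta}\sum_{j=1}^k\frac1{X_j}}\,.
\]
\end{theorem}

\begin{theorem}[Linkability removes the effect of entry]\label{thm:link}
In the linkable game, let honest orders have sizes in $[q_0,q_1]$ with $q_0>0$ and
tolerances at most $\tau$. Put
\[
K_0=\frac{q_0^2}{X+q_0},
\qquad
\bar G=\frac{X\tau^2}{1-\tau},
\qquad
w=\frac{q_1}{(1-\tau)^2}.
\]
For every mempool, every honest law, and every $n$, each equilibrium policy
$\sigma$ satisfies
\[
H(\sigma)\ge\max_{\sigma'}H(\sigma')
-\tau q_1\Bigl(1+\frac{2\bar G}{K_0}+\frac{2w^2}{K_0^2}\Bigr),
\]
where the maximum is over all policies. The same holds if $\cZ$ is replaced by a
finite set containing $1$, and in that case an equilibrium always exists.
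\end{theorem}

The constant can be large for small orders. For a repeated buy the transition can
be computed exactly.

\begin{theorem}[Exact cost of a public history]\label{thm:speed}
In the linkable game, suppose that there is a single signal, that the
counter-order can be submitted, and that every honest account submits the same
market buy $n$ times. Define
\[
z_1=\min\{\zb,z_c\},
\qquad
z_{t+1}=\min\bigl\{\zb,\;G^{-1}\bigl(G(z_t+\kappa)+c\bigr)\bigr\}.
\]
In every equilibrium the expected slippage of the $t$-th honest order is at most
$d(z_t)$. There is an equilibrium in which that order meets the state $z_t$ for
every $t$. Its front-runs satisfy
\[
X(z_t-1)\ge\min\{a_{\max},\ \sqrt{cX}+(t-1)q\}.
\]
\end{theorem}

\section{Proof Overview}

The proofs rest on three lemmas, proved in Appendix~\ref{app:main}.

\begin{lemma}[Curvature]\label{lem:curv}
The shortfall $d$ is strictly increasing, and it is concave both in $\log z$ and in
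$z$. For $z\ge1$,
\[
1-z^{-1}\le d(z)\le\min\bigl\{1-z^{-2},\ \nu\sqrt{G(z)/X}\bigr\}.
\]
\end{lemma}

\begin{lemma}[Averaging]\label{lem:avg}
Let $Z$ be a random state, and let $\hat z$ be the mean of its projection onto
$[1,\zb]$. Then $G(\hat z)\le\E G_+(Z)$ and $\E D(Z)\le d(\hat z)$. The buy's gain
$g$ satisfies $\E[-g(Z)]\le-g(\hat z)$.
\end{lemma}

\begin{lemma}[Attainment]\label{lem:attain}
Suppose that a bait-proof policy uses only states in $[1,\zb]$ and gives the buy
expected slippage $x$. Then every equilibrium for the prior concentrated on the buy
gives it expected slippage at least $x$.
\end{lemma}

An outsider's gain is the attacker's loss. The entry masses are therefore Lagrange
multipliers for the constraints $U_\theta\le c$, which gives
Theorem~\ref{thm:eq}. In a regular mempool only the counter-orders' constraints
matter, and Lemma~\ref{lem:avg} removes randomization. What remains is
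\eqref{eq:program}. Near $z=1$ slippage is linear and exposure is quadratic, so
the attacker maximizes a linear form over an intersection of ellipsoids. The
quantity $\chi$ is the corresponding dual norm of $P$.

For blocks, a counter-order submitted while the user is silent is treated exactly
as the user's order would have been. This bounds the exposure that the builder can
create in front of the user.

With linkable accounts the attacker can keep a ledger of what it has earned from
each account, and never offer the account more exposure than its balance. No plan
can profit against this policy. An honest account builds up a balance through its
own price impact, so the restriction binds in a bounded expected number of rounds.

\section{Extensions and Boundary Cases}

\subsection{Certified Size Intervals}

A counter-order adapts its size to the state. The protection survives when only
market orders are allowed and the mempool certifies a size interval, as in
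\cite{LLL}, provided the direction is not certified. Let $r_c=X(1-1/z_c)$, which
is about $\sqrt{cX}$.

\begin{proposition}[Certified interval, deniable direction]\label{prop:interval}
Let a market buy emit the signal $s$ with probability one. Suppose that every
submission that can emit $s$ is a market order with size in $[\ell,u]$, where
$\ell>0$. Let $r$ be the point of $[\ell,u]$ nearest to $r_c$, and suppose that
some market sell of size $r$ emits $s$ with probability one. Then
\[
\Lambda=\min\{\tau,d(z(r))\}\le\frac cr+\frac{r+c}{X},
\qquad
z(r)=\frac{r+c}{2X}+\sqrt{\Bigl(\frac{r+c}{2X}\Bigr)^2+1+\frac cr}\,.
\]
In particular $\Lambda=\Lambda_*$ if $\ell\le r_c\le u$.
\end{proposition}

With a public direction, the guaranteed profit in \cite{LLL} depends only on
$\ell$. Here $\ell$ matters only above $r_c$, and $u$ matters below $r_c$, where it
forces the imitator to trade too little. Even certifying the exact size costs the
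buyer at most about one more transaction fee and one more price impact.

\subsection{Unknown External Price}

Users post loose tolerances because they do not know the price at execution. The
outsider does not need to know it either.

\begin{proposition}[No price oracle is needed]\label{prop:oracle}
Let the external price $p>0$ of token $Y$ be random and observed only by the
attacker. Suppose that signals are independent of $p$, and that the reserves
$(x,y)$ met by a transaction depend on it only through its signal and always
satisfy $x\ge X_0>0$. Consider a buy of size $q$ whose guard is any condition on
$(x,y)$. Suppose that every program that reads only the reserves can be submitted
with the buy's signal law, and that none gains more than $c$ in expectation. Define
the buy's loss as its input minus the external value of its output, or $0$ if it is
cancelled. Then its expected loss is at most
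\[
2q\sqrt{c/X_0}+q^2/X_0.
\]
\end{proposition}

The second term accounts for the buy's own price impact.

\subsection{Calibration and Limits}

\begin{example}[Three leaks and a public history]
Let $X=10^6$, $c=0.01$, $q=1000$, and $\tau=1\%$. In a regular mempool that
certifies the direction, $\Lambda$ is $100$ basis points. With unverified
disclosure it is at most $2$. Suppose instead that the mempool itself publishes the
direction, flipped with probability $\varepsilon$. Then
$\chi^2=1/(\varepsilon(1-\varepsilon))-3$, so a flag that is right $99\%$ of the
time gives at most $20$ basis points. With perfect hiding and linkable accounts,
the sixth repetition of the buy can lose all $100$, since
$a_{\max}\approx5040<100+5q$.
\end{example}

\begin{remark}[Entry uses block space]
For $n=1$ and $z_c<\zb$, the equilibrium in the proof of Theorem~\ref{thm:speed}
has $h(1)d'(z_c)/G'(z_c)$ counter-orders per honest order. For small $c/X$ and
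$q/X$ this is about $q/\sqrt{cX}$, and their fees consume about half of what the
honest user loses. If this traffic raises the fee, the bounds apply at the higher
fee. If $c\ge G(\zb)$, then $\Lambda_*=\tau$ and no mempool improves the worst
case.
\end{remark}

\begin{remark}[Inert decoys and side channels]
A decoy that does nothing has gain $0$ and does not constrain a costless attacker.
The imitator must be able to trade. Conversely, the signal must include
everything that distinguishes a submission, such as a gas limit, a network origin,
or a proof of content supplied by the sender. Theorem~\ref{thm:block} needs
$\eta>0$ for the same reason. A builder who is certain that the user is present,
and who sees only one candidate transaction, knows that it is genuine.
\end{remark}

\paragraph{What a private mempool must hide.}
In our model, optimal worst-case protection does not require concealing the
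direction, size, or tolerance of honest orders. It is enough that the attacker
cannot tell an honest order from a counter-order that claims to be one
(Theorem~\ref{thm:threshold}). A public account history defeats this even when all
contents are hidden, because imitating the history is expensive
(Theorems~\ref{thm:link} and~\ref{thm:speed}).

\section{Open Problems}

\begin{enumerate}[leftmargin=2em]
\item \textbf{Exact values for blocks.} Theorem~\ref{thm:block} is only an upper
bound. With swap fees a builder can spread the cost of one front-run over many
victims, and the exact worst case is open.
\item \textbf{Congestion.} We take the fee $c$ as given. A fee market would
determine it jointly with the volume of counter-orders.
\item \textbf{Strategic accounts.} Honest users could rotate or sell their
accounts, or occasionally submit counter-orders themselves. How much protection
does this restore?
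\item \textbf{Concentrated entry.} A patient cartel of outsiders might ration its
counter-orders to keep the attacker active. Our results assume competitive entry.
\end{enumerate}

\appendix

\section{Deferred Proofs for the Main Results}\label{app:main}

\subsection{Structural lemmas and equilibrium}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Write $d(e^t)=1-(1+\kappa)\varphi(t)$ with $\varphi(t)=e^{-t}/(e^t+\kappa)$, and
let $v=e^t/(e^t+\kappa)\in(0,1)$. Then $\varphi'=-(1+v)\varphi$ and $v'=v(1-v)$, so
\[
\varphi''=\bigl((1+v)^2-v(1-v)\bigr)\varphi=(1+v+2v^2)\varphi>0.
\]
Hence $d(e^t)$ is strictly increasing and concave in $t$. Composing with the
concave function $\log z$ shows that $d$ is concave in $z$. At $t=0$ the function
$d(e^t)$ has value $0$ and slope $\nu$. So for $t\ge0$,
\[
d(e^t)\le\nu t\le2\nu\sinh(t/2)=\nu\sqrt{G(e^t)/X}.
\]
The other two bounds follow from $1/z\le(1+\kappa)/(z+\kappa)\le1$ for $z\ge1$. The
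lower bound also gives $\zb\le1/(1-\tau)$, so $[1,\zb]\subseteq\cZ$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $Z'$ be the projection. Pointwise, $G(Z')\le G_+(Z)$ and $D(Z)\le d(Z')$.
Jensen's inequality, for the convex $G$ and the concave $d$, gives the first two
claims. By \eqref{eq:profit},
$\E[-g(Z)]\le K+h(1)d(\hat z)=-g(\hat z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
The policies form a convex set that is compact in the weak topology, and each
$U_\theta$ is affine and lower semicontinuous on it. The bait-proof policies
therefore form a compact set, on which $H$ is upper semicontinuous. The policy that
always chooses $z=1$ has $U_\theta\le0<c$ for every $\theta$, by \eqref{eq:gain}. So
the set is nonempty and $H$ has a maximizer on it.

We use the Lagrange multiplier theorem \cite[Section~8.3]{Luenberger}. It states
that if a concave function is maximized over a convex set subject to finitely many
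convex inequalities, and some point satisfies all of them strictly, then there are
nonnegative multipliers for which each maximizer maximizes the Lagrangian and
satisfies complementary slackness. For a bait-proof maximizer $\sigma$, this gives
$b\ge0$ such that $\sigma$ maximizes $H-\sum_\theta b_\theta U_\theta$ over all
policies and $b_\theta(U_\theta(\sigma)-c)=0$ for all $\theta$. Thus $(\sigma,b)$
is an equilibrium.

Conversely, let $(\sigma,b)$ be an equilibrium and let $\sigma'$ be bait-proof.
Then
\[
H(\sigma)-c\sum_\theta b_\theta
=H(\sigma)-\sum_\theta b_\theta U_\theta(\sigma)
\ge H(\sigma')-\sum_\theta b_\theta U_\theta(\sigma')
\ge H(\sigma')-c\sum_\theta b_\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attain}]
By the equality in \eqref{eq:profit}, the given policy has $H=K+h(1)x$. An
equilibrium policy has $H\ge K+h(1)x$ by Theorem~\ref{thm:eq}. By the inequality in
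\eqref{eq:profit}, its expected slippage is at least $x$.
\end{proof}

\subsection{Worst-case slippage}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The policy that chooses $\min\{z_c,\zb\}$ at every signal is bait-proof by
\eqref{eq:gain}, and its slippage is $\Lambda_*$. Equilibria exist, so
Lemma~\ref{lem:attain} gives $\Lambda\ge\Lambda_*$. Lemma~\ref{lem:curv} gives
$\Lambda_*\le d(z_c)\le\nu\sqrt{c/X}$.

Now let $\sigma$ be any bait-proof policy, and apply Lemma~\ref{lem:avg} to each
$\sigma_s$ to obtain $\hat z_s\in[1,\zb]$. If $Q$ is the signal law of a
counter-order, then
\[
\sum_sQ(s)G(\hat z_s)\le\sum_sQ(s)\int G_+\,\mathrm d\sigma_s\le c.
\]
This extends to all of $\cQ$ by linearity, so $(\hat z_s)$ is feasible in
\eqref{eq:program}. The slippage under $\sigma$ is at most
$\sum_sP(s)d(\hat z_s)\le\Phi$. Hence $\Lambda\le\Phi$.

Finally, let the mempool be regular, and view an optimal solution $(z_s)$ of
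\eqref{eq:program} as a policy. A submission with $g_\theta\le0$ on $[1,\infty)$ has
$U_\theta\le0$. Any other submission has $L_\theta\in\cQ$, and then
$U_\theta\le\sum_sL_\theta(s)G(z_s)\le c$. The policy is therefore bait-proof, and
Lemma~\ref{lem:attain} applies with $x=\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For (a), let $(z_s)$ be feasible and put $z=\sum_sP(s)z_s$. Since $P\in\cQ$,
convexity gives $G(z)\le c$, so $z\le\min\{z_c,\zb\}$. Concavity gives
$\sum_sP(s)d(z_s)\le d(z)\le\Lambda_*$. Thus $\Phi\le\Lambda_*$, and
Theorem~\ref{thm:value} gives $\Lambda=\Lambda_*$.

For (b), we have $\Lambda=\Phi$ and $1<z_c<\zb$. If $\cQ$ is empty, then
$\Phi=\tau>\Lambda_*$. Otherwise some $f\in\mathbb R^\Sigma$ strictly separates $P$
from the compact convex set $\cQ$. All these vectors have total mass one, so after
adding a constant to $f$ we have
\[
P\cdot f>0>\max_{Q\in\cQ}Q\cdot f.
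\]
Put $z_s=z_c+\varepsilon f_s$, which lies in $[1,\zb]$ for small $\varepsilon>0$.
Uniformly in $Q\in\cQ$,
\begin{align*}
\sum_sQ(s)G(z_s)&=c+\varepsilon G'(z_c)\,Q\cdot f+O(\varepsilon^2),\\
\sum_sP(s)d(z_s)&=\Lambda_*+\varepsilon d'(z_c)\,P\cdot f+O(\varepsilon^2).
\end{align*}
Both derivatives are positive. For small $\varepsilon$ the point is therefore
feasible and has value above $\Lambda_*$.

For (c), the objective equals $\tau$ exactly when $z_s=\zb$ on $\supp P$. Among
such points, the one with $z_s=1$ elsewhere minimizes the left side of every
constraint. It is feasible exactly when $Q(\supp P)G(\zb)\le c$ for all $Q\in\cQ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
If $\cQ$ is empty, then $\delta=1$ and $\Phi=\tau$, and both claims hold. Otherwise
let $Q$ attain the minimum in \eqref{eq:chi}. For feasible $(z_s)$, the signals
outside $\Sigma_0$ contribute at most $\tau\delta$. By Lemma~\ref{lem:curv} and the
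Cauchy--Schwarz inequality, the others contribute at most
\[
\frac{\nu}{\sqrt X}\sum_{s\in\Sigma_0}P(s)\sqrt{G(z_s)}
\le\frac{\nu\chi}{\sqrt X}\Bigl(\sum_sQ(s)G(z_s)\Bigr)^{1/2}
\le\nu\chi\sqrt{c/X}.
\]

For the converse, define a norm on $\mathbb R^{\Sigma_0}$ by
$\|y\|^2=\max_{Q\in\cQ}\sum_sQ(s)y_s^2$. The function
$F(y,Q)=\sum_{s\in\Sigma_0}\bigl(2P(s)y_s-Q(s)y_s^2\bigr)$ is continuous, concave in
$y\ge0$, and linear in $Q$, and $\cQ$ is compact and convex. Under these conditions
the minimax theorem \cite{Sion} gives
\[
\sup_{y\ge0}\bigl(2P\cdot y-\|y\|^2\bigr)
=\sup_{y\ge0}\min_{Q\in\cQ}F
=\min_{Q\in\cQ}\sup_{y\ge0}F=\chi^2.
\]
Optimizing over the scale of $y$ shows that the left side is the square of
$\max\{P\cdot y:y\ge0,\ \|y\|\le1\}$. So some $y\ge0$ has $\|y\|\le1$ and
$P\cdot y=\chi$.

Put $z_s=G^{-1}(cy_s^2)$ on $\Sigma_0$ and $z_s=\zb$ elsewhere. For small $c$ this
is feasible. On $\Sigma_0$ we have $2\sinh(\tfrac12\log z_s)=y_s\sqrt{c/X}$, so
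$d(z_s)=\nu y_s\sqrt{c/X}+O(c)$. Hence
$\Phi\ge\tau\delta+\nu\chi\sqrt{c/X}-O(c)$, and $\Lambda=\Phi$ for a regular
mempool.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plain}]
In (a) and (b) every buy is deniable, so Theorem~\ref{thm:threshold}(a) applies.
Optimality is the bound $\Lambda\ge\Lambda_*$. The last claim is
Theorem~\ref{thm:threshold}(c) with $Q(\supp P)=0$.
\end{proof}

\subsection{Blocks and routes}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
We first bound the slippage in a fixed state $(z_1,\dots,z_k)$. Put
$\alpha_j=1-\rho_j$ and $\zeta_j=\alpha_j^{-1/2}$. Moving pool $j$ from $z_j$ down to
$z'$ gains $X_j(z_j-z')-X_j(1/z'-1/z_j)/\alpha_j$. This is largest at
$z'=\min\{z_j,\zeta_j\}$, so the counter-order gains
\[
B=\sum_jB_j,
\qquad
B_j=\frac{X_j\max\{z_j-\zeta_j,0\}^2}{z_j}.
\]
On input $x$ in state $z$, hop $j$ returns
$f_j(x,z)=\alpha_jx/\bigl(z(z+\alpha_jx/X_j)\bigr)$. With
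$\lambda_j=\max\{z_j,1\}^{-2}$ we have $f_j(x,z_j)\ge\lambda_jf_j(x,1)$. The function
$f_j(\cdot,1)$ is increasing and concave and vanishes at $0$, so
$f_j(\lambda x,1)\ge\lambda f_j(x,1)$ for $\lambda\in[0,1]$. By induction along the
route, the output is at least $\prod_j\lambda_j$ times the benchmark. The slippage is
thus at most $\sum_j(1-\lambda_j)$.

If $z_j\le\zeta_j$, then $1-\lambda_j\le\rho_j$. Otherwise, since $z_j\ge1$,
\[
1-\lambda_j=\rho_j+\alpha_j\Bigl(1-\frac{\zeta_j^2}{z_j^2}\Bigr)
\le\rho_j+\frac{2(z_j-\zeta_j)}{z_j}
\le\rho_j+2\sqrt{B_j/X_j}.
\]
Writing $S=\sum_j1/X_j$ and using Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:route}
\text{slippage}\le\sum_j\rho_j+2\sqrt{BS}.
\end{equation}

Let $B(\omega,s)$ be the value of $B$ in the state met by a single transaction with
signal $s$ submitted alongside $\omega$, and let it be $0$ if that transaction is
excluded. Blindness makes this the same function for the user and for an outsider,
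and \eqref{eq:route} holds for excluded orders too. Put
$\beta_s=\E B(\omega,s)$.

If $\cQ$ is empty, then $\delta=1$ and there is nothing to prove. Otherwise let an
outsider add a counter-order whose signal law $Q$ attains \eqref{eq:chi}. On $A_0$ it
gains $B(\omega,s)$, and elsewhere it gains at least $0$. Hence
\[
c\ge\sum_sQ(s)\,\E\bigl[\Pr[A_0\mid\omega]\,B(\omega,s)\bigr]
\ge\eta\sum_sQ(s)\beta_s.
\]
Also $\E[B(\omega,s)\mid A]\le M\beta_s$ for each fixed $s$. By Jensen and
Cauchy--Schwarz,
\[
\sum_{s\in\Sigma_0}P(s)\,\E\bigl[\sqrt{B(\omega,s)}\bigm|A\bigr]
\le\sum_{s\in\Sigma_0}P(s)\sqrt{M\beta_s}
\le\chi\sqrt{cM/\eta}.
\]
We apply \eqref{eq:route} on $\Sigma_0$ and bound the slippage by $\tau$ elsewhere.
\end{proof}

\subsection{Linkable accounts}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
For an honest account, let $g_t$ be the gain function of its $t$-th order. Let
$\mathcal F_t$ be generated by its first $t$ signals and first $t-1$ transactions.
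The account ignores the attacker, so $H$ is maximized by choosing in each round a
state $z_t^*$ that maximizes $\E[-g_t(z)\mid\mathcal F_t]$. A maximizer exists by
upper semicontinuity.

We may take $z_t^*\in J=[1-\tau,1/(1-\tau)]$. Indeed, above $J$ every honest buy is
cancelled, by Lemma~\ref{lem:curv}, and every sell receives more than in state $1$.
State $1$ is then at least as profitable against each order. The case below $J$ is
symmetric. On $J$ we have $G\le\bar G$. Every output there lies between $0$ and
$(1-\tau)^{-2}$ times the input, so $-g_t\in[q_1-w,q_1]$ on $J$.

Define the \emph{ledger policy} $\sigma^\circ$ as follows. Start with $W_0=0$. In
round $t$, choose $Z_t=z_t^*$ if the observed signals and transactions have positive
probability under the honest law and $G(z_t^*)\le W_{t-1}$. Otherwise choose
$Z_t=1$. Then subtract the account's gain in that round from $W_{t-1}$ to obtain
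$W_t$. By \eqref{eq:gain}, $W_t\ge W_{t-1}-G(Z_t)\ge0$ against every account. So
every plan $\pi$ has expected gross gain $U_\pi(\sigma^\circ)\le0$.

In an equilibrium $(\sigma,b)$ every plan in use has $U_\pi(\sigma)\ge0$, because it
recovers its fees. The attacker's optimality gives
\begin{equation}\label{eq:ledger}
H(\sigma)\ge H(\sigma)-\sum_\pi b_\pi U_\pi(\sigma)
\ge H(\sigma^\circ)-\sum_\pi b_\pi U_\pi(\sigma^\circ)\ge H(\sigma^\circ).
\end{equation}

Now run $\sigma^\circ$ against an honest account. State $1$ earns at least $K_0$, and
$z_t^*$ earns at least as much in conditional expectation. So
$\E[W_t-W_{t-1}\mid\mathcal F_t]\ge K_0$. The Azuma--Hoeffding inequality
\cite{McDiarmid} states that a sum of $t$ martingale differences, each conditionally
confined to an interval of length $w$, is at most $-x$ with probability at most
$\exp(-2x^2/(tw^2))$. For $t\ge2\bar G/K_0$ we take $x=tK_0/2$ and obtain
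\[
\Pr[W_t<\bar G]\le\exp\bigl(-tK_0^2/(2w^2)\bigr).
\]
Summing over $t$, the expected number of rounds with $W_{t-1}<\bar G$ is at most
$1+2\bar G/K_0+2w^2/K_0^2$. In all other rounds $Z_t=z_t^*$. By \eqref{eq:profit} and
its mirror image, choosing $1$ in place of $z_t^*$ forgoes at most $\tau q_1$.
Together with \eqref{eq:ledger} this proves the bound.

The argument used only that $\cZ$ is compact and contains $1$. If $\cZ$ is finite,
there are finitely many pure policies and plans. Consider the two-player game in
which the attacker mixes over pure policies and a second player chooses masses
$b_\pi\in[0,\bar b]$ to maximize the outsiders' total net gain, where
$\bar b>nq_1/c$. Payoffs are affine in each player's choice, so a Nash equilibrium
exists. In it, $b_\pi>0$ implies that $\pi$ recovers its fees, so $U_\pi\ge c$. The
attacker can secure a nonnegative profit by always choosing $1$. Hence
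$c\sum_\pi b_\pi\le H\le nq_1$, and no mass reaches $\bar b$. No plan therefore has a
positive net gain, and the pair is an equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Let $g$ be the buy's gain. On $[1,\zb]$ the function $-g(z)=G(z+\kappa)-G(z)$ is
positive and increasing. The recursion gives $z_{t+1}\ge\min\{\zb,z_t+\kappa\}$.
Together with $X(z_c-1)\ge\sqrt{cX}$, this proves the last claim and shows that the
sequence stays at $\zb$ once it gets there. Induction on $t$ then gives
\begin{equation}\label{eq:budget}
G(z_t)\le tc-\sum_{j<t}g(z_j),\quad\text{with equality if }z_t<\zb.
\end{equation}
Let $\pi_t$ be the plan that submits the buy $t-1$ times, then submits the
counter-order, and stops.

For the upper bound, fix an equilibrium. Let $Z_t$ be the state met by the $t$-th
honest order, and let $\hat z_t$ be as in Lemma~\ref{lem:avg}. Up to the choice of
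$Z_t$, the attacker's observations of $\pi_t$ are those of an honest account. Since
$\pi_t$ does not profit,
\[
G(\hat z_t)\le\E G_+(Z_t)\le tc-\sum_{j<t}\E g(Z_j)\le tc-\sum_{j<t}g(\hat z_j).
\]
We show by induction that $\hat z_t\le z_t$. This is immediate if $z_t=\zb$.
Otherwise the right side is at most $G(z_t)$, by the induction hypothesis and the
equality in \eqref{eq:budget}. Hence $\E D(Z_t)\le d(\hat z_t)\le d(z_t)$.

For attainment, let $\sigma$ choose $z_t$ in round $t$ if all of the account's
earlier transactions were the buy, and $1$ otherwise. An account that submits only
the buy loses money. An account that first departs from it in round $t$ gains at most
$\sum_{j<t}g(z_j)+G(z_t)\le tc$ in total and pays at least $tc$. So no plan profits,
and $\pi_t$ breaks even when $z_t<\zb$.

Define the mass $b_t$ of $\pi_t$ backward from $t=n$. With
$m_t=1+\sum_{j>t}b_j$, put
\[
b_t=m_t\,\frac{h(1)\,d'(z_t)}{G'(z_t)}\quad\text{if }z_t<\zb,
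\qquad
b_t=0\quad\text{otherwise}.
\]
In round $t$, a mass $m_t$ of accounts submits the buy and a mass $b_t$ submits the
counter-order, and their histories have the same law under every policy. The total
profit of any policy is therefore $\sum_t\E F_t(Z_t)$, where $F_t=-m_tg-b_tG_+$. For
$z>\zb$ we have $F_t(z)=-b_tG(z)<F_t(\zb)$. For $z\le\zb$ the function $F_t$ is
concave, by \eqref{eq:profit} and Lemma~\ref{lem:curv}. It is stationary at $z_t$ if
$z_t<\zb$, and increasing otherwise. So $z_t$ maximizes $F_t$ for every $t$, and
$\sigma$ is optimal.
\end{proof}

\section{Deferred Proofs for Extensions}

\begin{proof}[Proof of Proposition~\ref{prop:interval}]
An executed sell of size $r$ gains
\[
\gamma_r(z)=\frac{rz^2}{1+rz/X}-r.
\]
Its guard cancels it only in states below $1$, where $\gamma_r<0$. Its gain is thus
at least $\gamma_r$ everywhere and equals $\gamma_r$ for $z\ge1$. The function
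$\gamma_r(z)$ is concave in $r$ and strictly increasing in $z$. It is convex in
$\log z$, because $\gamma_r(e^t)=r\varphi(-t)-r$ for the function $\varphi$ in the
proof of Lemma~\ref{lem:curv}, with $\kappa=r/X$. The equation $\gamma_r(z)=c$ reads
\begin{equation}\label{eq:zr}
z^2-1=\frac cr+\frac{(r+c)z}{X},
\end{equation}
and its positive root is $z(r)$. By \eqref{eq:gain}, $z(r')\ge z_c$ for every $r'>0$.
A sell of size $r_c$ moves the pool from $z_c$ to $1$, so $z(r_c)=z_c$.

Let $Z$ be the state chosen at $s$ by a bait-proof policy. Then
$\E\gamma_r(Z)\le c$, and Jensen's inequality gives $\E\log Z\le\log z(r)$. By
Lemma~\ref{lem:curv}, $\E d(Z)\le d(z(r))$. Hence
$\Lambda\le\min\{\tau,d(z(r))\}$.

For the converse, take any $r'\in[\ell,u]$. The point $r$ lies between $r'$ and
$r_c$. At $z=z(r')\ge z_c$ both $\gamma_{r'}(z)$ and $\gamma_{r_c}(z)$ are at least
$c$, so concavity gives $\gamma_r(z)\ge c$. Thus $z(r)\le z(r')$. It follows that the
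policy that chooses $\min\{\zb,z(r)\}$ at $s$ and $1$ elsewhere gives every sell that
can emit $s$ at most $c$, and every other submission at most $0$. It is bait-proof,
and Lemma~\ref{lem:attain} gives equality.

Finally, Lemma~\ref{lem:curv} and \eqref{eq:zr} give
$d(z(r))\le1-z(r)^{-2}\le c/r+(r+c)/X$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $I$ be the indicator that the buy's guard passes, let $m=1-py/x$, and put
$r=\sqrt{cX_0}$. Consider the program that sells $ry/x$ units of $Y$ if $I=1$ and
does nothing otherwise. Submitted with the buy's signal law, it faces the same law of
$(p,x,y)$ as the buy. When it trades it receives $rx/(x+r)\ge r-r^2/X_0$ and gives up
tokens worth $r(1-m)$. Hence $c\ge r\,\E[Im]-r^2/X_0$, that is,
$\E[Im]\le2\sqrt{c/X_0}$.

Put $\kappa_0=q/X_0$. When the buy executes, its output is worth
$pyq/(x+q)\ge q(1-m)/(1+\kappa_0)$. Its expected loss is therefore at most
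\[
\frac{q\,\E[I(m+\kappa_0)]}{1+\kappa_0}\le2q\sqrt{c/X_0}+q\kappa_0.\qedhere
\]
\end{proof}

\end{document}
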